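# The Logic of Knowledge, Diffusion and Learning on Finite Trees Is Not Recursively Axiomatizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Occhipinti Liberman and Rendsvig obtain a complete and decidable logic of knowledge, diffusion and learning (KDL) for each fixed number of agents, by embedding it in dynamic term-modal logic (DTML). We ask whether the bound on the number of agents can be traded for a restriction on the shape of the network. For finite trees and finite planar graphs it cannot: the valid formulas are not recursively enumerable. On decidable classes of finite graphs that are closed under subgraphs and subdivisions and omit a complete bipartite graph, recursive axiomatizability, decidability and expressibility in DTML are each equivalent to bounded degree. With one non-rigid name, the same holds for every decidable class closed under induced subgraphs. Finally, the sets of tree sizes $n$ at which a KDL formula is satisfiable are exactly the sets accepted in nondeterministic time $2^{O(n)}$.

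## 1 Introduction

Epistemic network logics describe what agents know about their neighbors and what they find out by observing them [5, 16]. In the logic of *Knowledge, Diffusion and Learning* (KDL, [5]), a learning update $\ell$ shows every agent which of her neighbors satisfy the formulas in $\ell$. Occhipinti Liberman and Rendsvig [13] obtain completeness for KDL through *dynamic term-modal logic* (DTML, [12]). For each number $n$ of agents, they represent $\ell$ by an action model with $2^{n|\ell|}$ events and derive a decidable system $\mathsf F_n$. Both the action models and the axioms depend on $n$. The embedding also uses rigid names, although uncertainty about names is the other main theme of [13].

This paper establishes limits on removing these restrictions. One might expect a single complete system for all $n$ when the networks are simple, for instance when the network in each world is a tree. We show that no such system exists. In a tree, "my mutual friend with $i$" denotes at most one agent, but I need not know whom. Together with learning updates, this one uncertain description suffices to encode first-order logic over finite structures.

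The obstruction is exact for a broad family of network classes. Take a decidable class of finite graphs that is closed under subgraphs and subdivisions and omits some complete bipartite graph. If its degree is bounded, KDL is decidable and translates into DTML independently of $n$. Otherwise KDL is neither recursively axiomatizable nor so translatable. If one name may be non-rigid, this dichotomy holds for all decidable classes closed under induced subgraphs. We also show that, on trees, no decision procedure can avoid an exponential dependence on $n$, even for a fixed formula.

Sec. 2 reviews related work, fixes the semantics and introduces the uncertain descriptions we use. Sec. 3 proves the results above. It also shows that KDL over arbitrary finite networks is not recursively axiomatizable when the network is commonly known. Sec. 4 concludes.

## 2 Models and Languages for Learning in Networks

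Earlier work bears on our question from two sides. On the positive side, static hybrid network logics have been axiomatized without fixing the number of agents [14, 2], and [5] gives a tableau system for a fragment of KDL. For the full language, the closest result is the fixed-size completeness theorem of [13].

On the negative side, non-rigid terms are a known source of undecidability. The idea of using one to change a set by a single element comes from first-order temporal logic [6, 8], and we borrow it. Non-rigid constants alone do not cause undecidability: several monodic fragments containing them have decidable validity over multi-agent S5 [1]. Term-modal S5 with non-rigid names and assignment operators is undecidable [18]. KDL, however, has no variable binding, no temporal or common knowledge operators, and only rigid names. The difficulty of comparing extensions across worlds in first-order modal languages is also an old theme [10].

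### 2.1 KDL over a Class of Networks

We follow the presentation in [13]. A **feature proposition** $p$ says that a given finite-valued feature has a given value. We assume infinitely many binary features and write them as propositional letters.

**Definition 1.** With $i$ a nominal, $d$ a dynamic transformation and $\ell$ a finite set of formulas, the **language** of KDL is
$$\varphi::=p\mid i\mid\neg\varphi\mid\varphi\wedge\varphi\mid @_i\varphi\mid N\varphi\mid K\varphi\mid[d]\varphi\mid[\ell]\varphi .$$
The duals of $N$ and $K$ are $\hat N$ and $\hat K$.

**Definition 2.** A **model** is a tuple $M=(A,W,(N_w)_{w\in W},(\sim_a)_{a\in A},g,V)$. Here $A$ is a finite non-empty set of agents and $W$ is a non-empty set of worlds. Each **network** $N_w$ is a symmetric irreflexive relation on $A$, and each $\sim_a$ is an equivalence relation on $W$. The map $g$ assigns agents to nominals, and $V$ gives each feature a value at each **point** $(w,a)$. Agents know their neighbors: $w\sim_a v$ implies $N_w(a)=N_v(a)$.

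At $(w,a)$, the nominal $i$ holds iff $g(i)=a$, and $@_i\varphi$ holds iff $\varphi$ holds at $(w,g(i))$. The formula $N\varphi$ holds iff $\varphi$ holds at $(w,b)$ for all $b\in N_w(a)$. The formula $K\varphi$ holds iff $\varphi$ holds at $(v,a)$ for all $v\sim_a w$.

For a finite set $\Gamma$ of formulas, write $w\sim_a^\Gamma v$ if $w\sim_a v$ and
$$M,w,b\models\gamma\iff M,v,b\models\gamma\qquad\text{for all }b\in N_w(a),\ \gamma\in\Gamma .$$
The **learning update** $M^\ell$ replaces each $\sim_a$ by $\sim_a^\ell$. A **dynamic transformation** $d$ is a finite list of instructions that reset feature values, each conditional on a formula. In [5, 13] the conditions are pairwise inconsistent. To keep the syntax decidable, we instead let the first true condition take priority. We use only that $M^d$ differs from $M$ in $V$ alone, and that the truth of $p$ in $M^d$ is expressed in $M$ by a computable Boolean combination $p^d$ of $p$ and the conditions. For either kind of update $\dagger$, the formula $[\dagger]\varphi$ holds at a point of $M$ iff $\varphi$ holds there in $M^\dagger$.

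We abbreviate $[\ell]K\theta$ by $\Box_\ell\theta$ and $[\ell]\hat K\theta$ by $\Diamond_\ell\theta$. When $\theta$ contains no $K$ and no updates, these simply quantify over the $\sim_a^\ell$-class of the current world in $M$.

Nominals are rigid. Where we say so, we add one **code name**: a nominal $c$ whose denotation $g_w(c)$ may depend on the world, like the code names of [13].

Every model is also a term-modal model, with feature propositions as unary predicates and nominals as constants. **Term-modal formulas** are first-order formulas over the agents, with a binary symbol $N$ and with operators $K_t$ for the agent currently denoted by the term $t$. Every DTML formula with finitely specified action models is equivalent to a term-modal formula [12]. Our statements about term-modal formulas therefore cover DTML.

**Definition 3.** Let $\mathcal C$ be an isomorphism-closed class of finite graphs. A **$\mathcal C$-model** is a model all of whose networks lie in $\mathcal C$. The set of formulas true at all points of all $\mathcal C$-models is $\mathsf{KDL}(\mathcal C)$. A formula $\varphi$ is **expressible** over $\mathcal C$ if there is a term-modal formula $\psi(x)$ such that, in all $\mathcal C$-models, $\varphi$ holds at $(w,a)$ iff $\psi$ holds of $a$ at $w$.

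### 2.2 Mutual Friends and Code Names

**Example 1, pt. 1 (The Informant).** A boss $a$ has a set $B$ of lieutenants. She knows that one of them is in contact with the detective named $i$, and that the whole contact network is a tree. Two such lieutenants would close a cycle, so there is exactly one. Among her neighbors, $\hat Ni$ therefore behaves as a name for the informant. Its denotation varies across her epistemic alternatives, even though $i$ is rigid.

To generalize the example, call a formula a **network formula** if it is built from nominals using Boolean connectives, $@$ and $N$.

**Definition 4.** Let $I$ be a finite set of rigid nominals and let $\delta=\bigwedge_{i\in I}\neg i$. A **pointer** for $\mathcal C$ consists of $I$ and network formulas $\chi,\iota$, with $\iota\to\delta$ valid, such that:

- **(P1)** If $\chi$ holds at a point $(w,a)$ of a $\mathcal C$-model, then exactly one neighbor of $a$ satisfies $\iota$ at $w$.
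- **(P2)** For every $n\ge1$ there is a $\mathcal C$-model with at most $n+|I|+1$ agents and the following properties. Some agent $a$ has the same neighbors in all worlds. The set $B$ of her neighbors satisfying $\delta$ has size $n$. For each $b\in B$ there is a world $u_b$ at which $a$ satisfies $\chi$ and $b$ satisfies $\iota$.

**Proposition 1.** *The class of trees has a pointer. With a code name, so does every class of unbounded degree that is closed under induced subgraphs.*

*Proof.* For trees, take
$$I=\{i\},\qquad \chi=\neg i\wedge\hat N\hat Ni,\qquad \iota=\neg i\wedge\hat Ni .$$
Distinct vertices of a tree have at most one common neighbor, which gives (P1). For (P2), let $A=\{a,a'\}\sqcup B$ and $g(i)=a'$. At $u_b$, join $a$ to all of $B$ and join $b$ to $a'$.

With a code name, take $I=\emptyset$, $\chi=\hat Nc$ and $\iota=c$. Then (P1) is immediate. The class contains a graph on $n+1$ vertices with a vertex $a$ adjacent to all others. Use this graph in every world, and let $c$ denote $b$ at $u_b$. ∎

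## 3 Limits on Axiomatizing and Embedding KDL

We begin with upper bounds. We then show that a pointer lets KDL encode first-order logic, and find pointers for further network classes.

### 3.1 Small Models and Bounded Degree

This subsection applies with or without a code name. It is convenient to replace updates by a *ceteris paribus* modality in the style of [3]. Let $\mathcal L^+$ be the update-free language with operators $K^\Gamma$, for finite $\Gamma\subseteq\mathcal L^+$, interpreted by $\sim_a^\Gamma$. Thus $K=K^\emptyset$.

For an update $\dagger$ whose formulas lie in $\mathcal L^+$, define a map $\varphi\mapsto\varphi^\dagger$ on $\mathcal L^+$. It fixes nominals and commutes with $\neg,\wedge,@_i,N$. The formula $p^d$ is as above, and
$$p^\ell=p,\qquad (K^\Gamma\varphi)^d=K^{\Gamma^d}\varphi^d,\qquad (K^\Gamma\varphi)^\ell=K^{\ell\cup\Gamma^\ell}\varphi^\ell .$$
By induction, $\varphi^\dagger$ holds at a point of $M$ iff $\varphi$ holds there in $M^\dagger$. Eliminating updates from the inside out therefore translates KDL effectively into $\mathcal L^+$. We count the members of $\Gamma$ as subformulas of $K^\Gamma\varphi$. The **depth** of a formula is its nesting depth of knowledge operators, including those in superscripts.

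**Proposition 2.** *Let $M$ have $n$ agents. In both claims below, $M'$ has the same agents as $M$. Each world of $M'$ copies the network, features and denotations of a world of $M$, and $w'$ copies $w$.*

1. *From a KDL formula $\varphi$ one can compute a constant $C$ with the following property. If $M,w,a\models\varphi$ and the networks of $M$ have degree at most $\Delta$, then $M',w',a\models\varphi$ for some $M'$ with at most $2^{Cn}$ worlds, whose equivalence classes have size at most $2^{C(\Delta+1)}$.*
2. *For each term-modal formula $\psi$, possibly with further predicates and constants, there is a polynomial $P$ with the following property. If $\psi$ holds at $(M,w)$ under an assignment, then it holds at $(M',w')$ under that assignment for some $M'$ with at most $P(n)$ worlds.*

*Proof.* We use a selective unraveling. Let $r$ be the depth of the formula, translated into $\mathcal L^+$ in case 1, and let $\Sigma$ be its set of subformulas. For each agent $b$ and each $\sim_b$-class $E$, we will choose $S(b,E)\subseteq E$ of size at most some $m$.

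The worlds of $M'$ are the sequences $s=(w_0,b_1,w_1,\dots,b_j,w_j)$ such that $w_0=w$, $j\le r$, consecutive agents differ, and
$$w_h\in S(b_h,[w_{h-1}]_{\sim_{b_h}})\qquad(1\le h\le j).$$
The sequence $s$ has *level* $j$ and copies its *label* $\bar s=w_j$. Put $w'=(w)$.

If $s$ has level below $r$ and its last agent, if any, is not $b$, then $s$ and its one-step extensions through $b$ form a $\sim'_b$-class. These sets are pairwise disjoint. All remaining $\sim'_b$-classes are singletons. The labels in a $\sim'_b$-class are $\sim_b$-equivalent, so agents know their neighbors. There are at most $(1+nm)^r$ worlds, and classes have size at most $m+1$. Moreover:

$(*)$ If $s$ has level $j<r$, then for every $b$, the members of its $\sim'_b$-class have level at most $j+1$, and their labels include all of $S(b,[\bar s]_{\sim_b})$.

For 1, define the *$b$-profile* of a world $v$ as the set of pairs $(b',\theta)$ with $b'\in\{b\}\cup N_v(b)$, $\theta\in\Sigma$ and $M,v,b'\models\theta$. Let $S(b,E)$ contain one world for each $b$-profile occurring in $E$. We may take $m=2^{|\Sigma|\min(n,\Delta+1)}$, so $C=(r+1)(|\Sigma|+1)$ gives both size bounds.

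We claim that $M',s,b\models\theta$ iff $M,\bar s,b\models\theta$, for all agents $b$ and all $\theta\in\Sigma$ with $\mathrm{level}(s)+\mathrm{depth}(\theta)\le r$. In the induction on $\theta$, only $\theta=K^\Gamma\eta$ involves a change of world. By $(*)$, the induction hypothesis applies to $\eta$ and to $\Gamma$ throughout the $\sim'_b$-class of $s$. So $\theta$ fails at $(s,b)$ iff some label $v$ in that class satisfies $\bar s\sim_b^\Gamma v$ and $M,v,b\not\models\eta$. Within $[\bar s]_{\sim_b}$, this condition depends only on the $b$-profile of $v$. By $(*)$, all these profiles occur among the labels. This proves the claim.

For 2, let $\psi$ use $k$ variables. For each $\theta\in\Sigma$ and each assignment under which $\theta$ fails somewhere in $E$, put one such world into $S(b,E)$. Then we may take $m=|\Sigma|n^k$. The same induction applies, since $(*)$ retains a counterexample to every false $K_t\theta$. ∎

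If $\mathcal C$ is decidable, Prop. 2 makes satisfiability in $n$-agent $\mathcal C$-models decidable uniformly in $n$. Hence $\mathsf{KDL}(\mathcal C)$ is in $\Pi^0_1$.

**Proposition 3.** *Let $\mathcal C$ have degree at most $\Delta$ and be closed under induced subgraphs. Then every formula is expressible over $\mathcal C$. Moreover, there is a computable $f$ such that every $\varphi$ satisfiable in a $\mathcal C$-model is satisfiable in one with at most $f(\varphi)$ agents.*

*Proof.* Assume $\varphi\in\mathcal L^+$. We extend the static translation $T_x$ of [13], always choosing fresh bound variables. It commutes with Boolean connectives and has $T_x(p)=p(x)$, $T_x(i)=(x\doteq i)$,
$$T_x(@_i\eta)=\exists y\,(y\doteq i\wedge T_y(\eta)),\qquad T_x(N\eta)=\forall y\,(N(x,y)\to T_y(\eta)).$$
Let $T_x(K^\Gamma\eta)$ be
$$\bigwedge_{k=0}^{\Delta}\forall y_1\dots y_k\Big(\forall z\big(N(x,z)\leftrightarrow\bigvee_{h=1}^k z\doteq y_h\big)\to\bigwedge_\alpha\big(\alpha\to K_x(\alpha\to T_x(\eta))\big)\Big),$$
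where $\alpha$ ranges over the conjunctions choosing one of $T_{y_h}(\gamma)$ and $\neg T_{y_h}(\gamma)$ for each $\gamma\in\Gamma$ and $1\le h\le k$. Some tuple of length at most $\Delta$ lists the neighbors of $x$. For each such tuple, the currently true $\alpha$ defines the current $\sim_x^\Gamma$-class within the current $\sim_x$-class. So the translation preserves truth.

Now let $\varphi$ hold at a point of a $\mathcal C$-model given by Prop. 2(1). A *step* leads from $(v,b)$ to any $(v,b')$ where $b'$ is a neighbor of $b$ or is denoted at $v$ by a nominal of $\varphi$, or to any $(v',b)$ with $v'\sim_b v$. Each point has at most $D=\Delta+|\varphi|+2^{C(\Delta+1)}$ successors. Thus the set $Z$ of points within $2|\varphi|$ steps of the given point has size at most $(1+D)^{2|\varphi|}$.

Restrict the model to the worlds and agents occurring in $Z$, also keeping the denotations in those worlds of the nominals of $\varphi$. Reassign other nominals arbitrarily. The result is a $\mathcal C$-model with at most $|Z|(1+|\varphi|)$ agents. Each semantic clause inspects only points at most two steps away. By induction, each subformula $\theta$ keeps its truth value at all points within $2(|\varphi|-|\theta|)$ steps of the given point. In particular, $\varphi$ remains true. ∎

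### 3.2 Encoding First-Order Structures

Fix a class $\mathcal C$ with a pointer. Take binary features $p_0,\dots,p_k$, put $P_j=\delta\wedge p_j$, and define two learning updates:
$$\mathsf{move}=\{P_0,\dots,P_k\},\qquad \mathsf{write}=\{\iota,\ P_0\wedge\neg\iota,\ \dots,\ P_k\wedge\neg\iota\}.$$

**Example 1, pt. 2 (Two Briefings).** After $\mathsf{move}$, the boss knows the features of every lieutenant, but may still wonder who the informant is. After $\mathsf{write}$, she knows who the informant is and knows the features of the other lieutenants, but may still wonder about those of the informant. By saying what she would consider possible after each briefing, we can vary the features of her lieutenants one at a time.

**Definition 5.** $\mathsf{Full}_k$ is the conjunction of
$$K\chi\wedge\hat KN\neg P_0,\tag{1}$$
$$K\big(\hat N(\delta\wedge\neg P_0)\to\Diamond_{\mathsf{move}}\hat N(\iota\wedge\neg P_0)\big),\tag{2}$$
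$$K\bigwedge_{J\subseteq\{1,\dots,k\}}\Diamond_{\mathsf{write}}\hat N\Big(\iota\wedge P_0\wedge\bigwedge_{j\in J}P_j\wedge\bigwedge_{j\in\{1,\dots,k\}\setminus J}\neg P_j\Big).\tag{3}$$

Given a point $(w,a)$, let $\Omega$ be the $\sim_a$-class of $w$, and let $B$ be the set of neighbors of $a$ satisfying $\delta$. The set $B$ is constant over $\Omega$, because $a$ knows her neighbors and the nominals in $I$ are rigid. For $v\in\Omega$, let $P_j(v)$ be the set of members of $B$ satisfying $P_j$ at $v$.

**Proposition 4.** *Suppose $\mathsf{Full}_k$ holds at $(w,a)$ in a $\mathcal C$-model. Then for all $Y_1,\dots,Y_k\subseteq B$ there is $v\in\Omega$ with $P_j(v)=Y_j$ for $1\le j\le k$.*

*Proof.* We show by induction on $s\le|B|$ that some $v\in\Omega$ satisfies
$$|P_0(v)|=s\quad\text{and}\quad P_j(v)\cap P_0(v)=Y_j\cap P_0(v)\ \text{ for }1\le j\le k .$$
The case $s=|B|$ is the proposition. The case $s=0$ follows from (1). Also, by (1) and (P1), exactly one neighbor of $a$ satisfies $\iota$ at each world of $\Omega$, and this neighbor lies in $B$.

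Let $v$ be a witness for $s<|B|$. By (2), there is $v'\in\Omega$ with the same sets $P_0,\dots,P_k$ as $v$, at which the neighbor $b$ satisfying $\iota$ lies outside $P_0(v)$. Apply (3) at $v'$ with $J=\{j:b\in Y_j\}$, obtaining $v''\sim_a^{\mathsf{write}}v'$. Since $\iota\in\mathsf{write}$, the neighbor satisfying $\iota$ at $v''$ is again $b$. The other members of $\mathsf{write}$ then ensure that every $P_j$ is unchanged outside $b$. Finally, $b\in P_0(v'')$, and for $j\ge1$ we have $b\in P_j(v'')$ iff $b\in Y_j$. So $v''$ is a witness for $s+1$. ∎

For $n\ge1$, define the **full model** $M_{n,k}$ from the model in (P2). Its worlds are all tuples $(b,Y_0,\dots,Y_k)$ with $b\in B$ and $Y_j\subseteq B$. Such a world has the network and denotations of $u_b$, and $p_j$ holds there of exactly the agents in $Y_j$. The relation $\sim_a$ is universal, and every other agent has the identity relation. This is a $\mathcal C$-model.

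In $M_{n,k}$, agent $a$ satisfies $\mathsf{Full}_k$ at every world. Formula (1) is clear. A witness for (2) is obtained by replacing $b$ with a member of $B\setminus Y_0$. Witnesses for (3) are obtained by changing the sets $Y_j$ at $b$ alone.

We now use subsets of $B$ as the elements of a first-order structure, and worlds as variable assignments. The treatment of quantifiers and atoms is the one familiar from cylindric algebra [9].

Call a relational first-order sentence with equality **normal** if it is built using $\neg,\wedge,\forall$ from variables $y_1,\dots,y_k$, and each $r$-ary relation symbol $R$ occurs only in the atom $R(y_1,\dots,y_r)$. Every relational sentence has a computable normal equivalent. First rename its variables so that their indices exceed all arities. Then replace each $R(z_1,\dots,z_r)$ by
$$\exists y_1\dots y_r\Big(\bigwedge_{h=1}^r y_h=z_h\wedge R(y_1,\dots,y_r)\Big).$$

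**Definition 6.** Let $\sigma$ be normal. For each subformula $\psi$, take a fresh binary feature $q_\psi$ and define $\psi^*$ as follows.

| $\psi$ | $\psi^*$ |
|---|---|
| $R(y_1,\dots,y_r)$ | $\Box_{\{P_1,\dots,P_r\}}\,q_\psi$ |
| $y_h=y_j$ | $N(P_h\leftrightarrow P_j)$ |
| $\neg\eta$ | $\neg q_\eta$ |
| $\eta\wedge\eta'$ | $q_\eta\wedge q_{\eta'}$ |
| $\forall y_j\,\eta$ | $\Box_{\{P_h\,:\,1\le h\le k,\ h\ne j\}}\,q_\eta$ |

The **encoding** of $\sigma$ is
$$\mathsf{Enc}_\sigma=\mathsf{Full}_k\wedge q_\sigma\wedge K\bigwedge_\psi(q_\psi\leftrightarrow\psi^*).$$

**Proposition 5.** *If $\mathsf{Enc}_\sigma$ holds at $(w,a)$ in a $\mathcal C$-model, then $\sigma$ has a model of size $2^{|B|}$. Conversely, if $\sigma$ has a model of size $2^n$ with $n\ge1$, then $a$ satisfies $\mathsf{Enc}_\sigma$ in $M_{n,k}$ for suitable values of the $q_\psi$.*

*Proof.* For the first claim, define a structure on $\mathcal P(B)$ by
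$$R=\{(P_1(v),\dots,P_r(v)) : v\in\Omega,\ M,v,a\models q_{R(y_1,\dots,y_r)}\}.$$
Let $s_v$ be the assignment $y_j\mapsto P_j(v)$. We show by induction on $\psi$ that, for all $v\in\Omega$,
$$M,v,a\models q_\psi\iff\psi\text{ is true under }s_v.\tag{4}$$

For $\psi=R(y_1,\dots,y_r)$, the forward direction is the definition of $R$. For the converse, some $v'\in\Omega$ that agrees with $v$ on $P_1,\dots,P_r$ has $M,v',a\models q_\psi$. Then $\psi^*$ holds at $(v',a)$, so $q_\psi$ holds at $(v,a)$. The equality and Boolean cases are immediate. For $\forall y_j\,\eta$, the box in $\psi^*$ ranges over those $v'\in\Omega$ for which $s_{v'}$ agrees with $s_v$ outside $y_j$. By Prop. 4, every such assignment is of the form $s_{v'}$. This proves (4). Since $q_\sigma$ holds at $(w,a)$, the structure satisfies $\sigma$.

For the second claim, identify the domain of the given structure with $\mathcal P(B)$, and take (4) as the definition of $q_\psi$ at $a$. All assignments occur in $M_{n,k}$, so every equivalence $q_\psi\leftrightarrow\psi^*$ holds at $a$ in every world. ∎

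**Proposition 6.** *If $\mathcal C$ has a pointer, then $\mathsf{KDL}(\mathcal C)$ is $\Pi^0_1$-hard, and $\mathsf{Full}_1$ is not expressible over $\mathcal C$.*

*Proof.* By Trakhtenbrot's theorem, finite satisfiability of relational first-order sentences is $\Sigma^0_1$-complete [17, 4]. Given a sentence $\sigma_0$, relativize it to a fresh unary predicate, assert that this predicate is non-empty, and normalize. Call the result $\sigma$. If $\sigma_0$ has a finite model, then $\sigma$ has models of all sufficiently large finite sizes. Otherwise $\sigma$ has no finite model. By Prop. 5, $\neg\mathsf{Enc}_\sigma\in\mathsf{KDL}(\mathcal C)$ iff $\sigma_0$ has no finite model.

Suppose $\psi(x)$ expresses $\mathsf{Full}_1$. Apply Prop. 2(2) to $M_{n,1}$, which has at most $n+|I|+1$ agents. We obtain a $\mathcal C$-model with polynomially many worlds in $n$, and a point of it that satisfies $\mathsf{Full}_1$ and has $|B|=n$. By Prop. 4, this model has at least $2^n$ worlds. For large $n$ this is a contradiction. ∎

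### 3.3 Classifying Network Classes

The informant of Example 1 is unique because he cannot be duplicated without leaving the class of trees. This observation yields pointers for many other classes.

For a graph $H$, let $H+_a m$ be obtained by attaching $m$ new leaves to the vertex $a$. Let $H^b$ be obtained by **cloning** $b$, that is, by adding a new vertex with exactly the neighbors of $b$.

**Definition 7.** A graph $H$ is **open** at $a$, relative to $\mathcal C$, if $H+_a m\in\mathcal C$ for all $m\ge0$. The class $\mathcal C$ is **cloneable** if, whenever $H$ is open at $a$ and $b$ is a neighbor of $a$, the graph $H^b$ is also open at $a$.

**Proposition 7.** *If $\mathcal C$ is closed under subgraphs and is not cloneable, then it has a pointer using only rigid nominals.*

*Proof.* Choose $H$ open at $a$, a neighbor $b$ of $a$, and $m$ with $H^b+_a m\notin\mathcal C$. Replacing $H$ by $H+_a m$, we may assume that $H$ is open at $a$ and $H^b\notin\mathcal C$.

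Let $I$ contain a nominal $i_u$ for each vertex $u$ of $H-b$. With $u,u'$ ranging over these vertices, put
$$\iota=\delta\wedge\bigwedge_{ub\in E(H)}\hat Ni_u,\qquad 
\chi=\hat N\iota\wedge\bigwedge_{u\ne u'}@_{i_u}\neg i_{u'}\wedge\bigwedge_{uu'\in E(H)}@_{i_u}\hat Ni_{u'} .$$
If $\chi$ holds, the named agents carry a copy of $H-b$, and some neighbor satisfies $\iota$. Two distinct agents satisfying $\iota$ would extend this copy to a subgraph isomorphic to $H^b$, which is impossible. This gives (P1).

For (P2), let the agents be the vertices of $H-b$, each named by its nominal, together with a new set $B$ of size $n$. At the world $u_{b'}$, let $b'\in B$ take the place of $b$ in $H$, and attach the other members of $B$ to $a$ as leaves. Each network is isomorphic to $H+_a(n-1)$, so lies in $\mathcal C$. The neighbors of $a$ are the same in all these worlds. At $u_{b'}$, agent $a$ satisfies $\chi$ and $b'$ satisfies $\iota$. ∎

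**Proposition 8.** *Let $\mathcal C$ be closed under subgraphs and omit the complete bipartite graph $K_{t,t}$. Suppose that either (a) $\mathcal C$ contains all trees, or (b) $\mathcal C$ has unbounded degree and is closed under subdividing edges. Then $\mathcal C$ is not cloneable.*

*Proof.* Suppose that $\mathcal C$ is cloneable.

(a) Take a star with center $b$ and $t$ leaves, one of which is $a$. It is open at $a$. Cloning $b$ a total of $t-1$ times gives $K_{t,t}\in\mathcal C$, a contradiction.

(b) The class contains all stars. Subdividing one edge of each shows that the path $a,b,e$ is open at $a$. Repeatedly cloning $b$ gives $K_{2,m}\in\mathcal C$ for all $m$. By taking subgraphs, $\mathcal C$ contains the path $a,b,e$ with any numbers of leaves attached to its two ends. By subdivision, the same holds for the path $a,b,b',e$.

Let $Q$ be this last path after cloning $b$ a total of $t-1$ times. For each $m$, the path with $m$ leaves attached to $e$ is open at $a$, so cloning gives $Q+_e m\in\mathcal C$. Thus $Q$ is open at $e$. Now clone $b'$, which is a neighbor of $e$, a total of $t-1$ times. The $t$ copies of $b$ and the $t$ copies of $b'$ form a $K_{t,t}$, a contradiction. ∎

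Props. 1, 6, 7 and 8 give the lower bound for KDL with its original, rigid names.

**Theorem 1.** *Let $\mathcal C$ be the class of finite trees, or any subgraph-closed class of finite graphs that is not cloneable. Then $\mathsf{KDL}(\mathcal C)$ is $\Pi^0_1$-hard, and hence not recursively axiomatizable. It is $\Pi^0_1$-complete if $\mathcal C$ is decidable. In particular, this applies to every subgraph-closed class that contains all trees and omits some $K_{t,t}$.*

Examples are forests, planar graphs, outerplanar graphs, and graphs of treewidth at most $k$ for any $k\ge1$. Some dense classes are also covered. The class of graphs without a 5-cycle is not cloneable, since $K_4$ is open at each vertex and cloning any vertex of $K_4$ creates a 5-cycle. The reduction uses no dynamic transformations. For trees, it uses one nominal and no $@$.

Adding the upper bounds gives the classification.

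**Theorem 2.** *Let $\mathcal C$ be a decidable class of finite graphs. Assume one of the following:*

- *All names are rigid, and $\mathcal C$ is closed under subgraphs and subdivisions and omits some $K_{t,t}$.*
- *There is one code name, and $\mathcal C$ is closed under induced subgraphs.*

*Then the following are equivalent:*

1. *$\mathcal C$ has bounded degree.*
2. *The number of agents needed to satisfy a formula that is satisfiable over $\mathcal C$ is bounded by a computable function of the formula.*
3. *$\mathsf{KDL}(\mathcal C)$ is decidable.*
4. *$\mathsf{KDL}(\mathcal C)$ is recursively enumerable.*
5. *Every KDL formula is expressible over $\mathcal C$.*

*If these conditions fail, $\mathsf{KDL}(\mathcal C)$ is $\Pi^0_1$-complete.*

*Proof.* By Prop. 3, condition 1 implies 2 and 5. By Prop. 2, condition 2 implies 3, which implies 4. If 1 fails, then $\mathcal C$ has a pointer, by Props. 7 and 8 under the first assumption and by Prop. 1 under the second. By Prop. 6, conditions 4 and 5 then fail and the logic is $\Pi^0_1$-hard. Membership in $\Pi^0_1$ was noted after Prop. 2. ∎

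### 3.4 The Cost of Fixing the Number of Agents

One may still treat each $n$ separately, as [13] does. We now determine how complex the dependence on $n$ can be on trees. All names are rigid from here on. The **tree spectrum** of a formula is the set of $n$ such that it is satisfiable in an $n$-agent model whose networks are trees.

We use the theorem of Jones and Selman [11]: a set of positive integers is the set of sizes of the finite models of a relational first-order sentence iff it is accepted in nondeterministic time $2^{O(m)}$, where $m$ is the length of the input in binary.

**Theorem 3.** *A set $S$ of positive integers is the tree spectrum of a KDL formula iff $\{1^n:n\in S\}\in\mathrm{NTIME}(2^{O(n)})$.*

*Proof.* For a fixed formula, Prop. 2(1) lets us guess a model with $n$ agents and $2^{O(n)}$ worlds. Checking the model and evaluating the formula take time polynomial in its size.

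Conversely, let $S$ satisfy the time bound. By the Jones–Selman theorem, there is a normal $\sigma$ whose finite models have exactly the sizes $2^{n-2}$ with $n\in S$ and $n\ge3$. Using the tree pointer of Prop. 1 and a second nominal $j$, put
$$\varphi=\mathsf{Enc}_\sigma\wedge j\wedge NN(j\vee i)\wedge @_iN\hat Nj .$$
Suppose $\varphi$ holds at $(w,a)$ in an $n$-agent tree model, and let $a'=g(i)$. By $\chi$, the agents $a$ and $a'$ are distinct and have a common neighbor. So they are not adjacent, and $B=N_w(a)\ne\emptyset$. By the last three conjuncts, $\{a,a'\}\cup B$ is closed under adjacency. Trees are connected, so $n=|B|+2$. By Prop. 5, $\sigma$ has a model of size $2^{n-2}$, and hence $n\in S$.

If $n\in S$ and $n\ge3$, then by Prop. 5, $\varphi$ holds at $a$ in $M_{n-2,k}$ with $g(j)=a$. This model has $n$ agents. Finally, $N\bot$ has tree spectrum $\{1\}$, and $j\wedge\hat Ni\wedge Ni\wedge NNj$ has tree spectrum $\{2\}$. Add these as disjuncts as needed. ∎

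**Corollary 1.** *For every integer $C\ge1$, there is a KDL formula whose tree spectrum is not accepted in nondeterministic time $O(2^{Cn})$. Moreover, there is a KDL formula whose tree spectrum is not that of any term-modal sentence, even with additional constants and predicates of arbitrary arity on the agents.*

*Proof.* If $t_2$ is time-constructible and $t_1(m+1)=o(t_2(m))$, then there is a binary language $L\in\mathrm{NTIME}(t_2)\setminus\mathrm{NTIME}(t_1)$ [15]. Take $t_1(m)=2^{2C\cdot2^m}$ and $t_2(m)=2^{5C\cdot2^m}$. Let $S$ consist of the numbers with binary expansion $1u$ for $u\in L$. A word $u$ of length $m$ corresponds to a number $n$ with $2^m\le n<2^{m+1}$. So $S$ is accepted in nondeterministic time $O(2^{5Cn})$, but not in $O(2^{Cn})$. By Theorem 3, $S$ is the tree spectrum of a KDL formula.

By Prop. 2(2), the tree spectrum of a term-modal sentence is accepted in nondeterministic time polynomial in $n$. It therefore differs from $S$. ∎

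Thus, on trees, no translation into DTML that is independent of $n$ can preserve even satisfiability at each size, whatever auxiliary properties of agents it introduces.

### 3.5 Commonly Known Networks

The pointers of Theorem 1 rely on uncertainty about the network. Over arbitrary finite graphs, removing that uncertainty creates a different obstruction.

A **domino system** consists of a finite set $T$ of tiles and relations $R_1,R_2\subseteq T^2$. It **tiles a torus** if, for some $m\ge1$, there is $\tau:(\mathbb Z/m)^2\to T$ with $(\tau(z),\tau(z+e_h))\in R_h$ for all $z$ and both unit vectors $e_h$. The set of such systems is recursively enumerable and undecidable [7, 4].

**Theorem 4.** *The set of KDL formulas valid in all models in which $N_w$ does not depend on $w$ is not recursively enumerable.*

*Proof.* Given a domino system, take a nominal $j$ and binary features $p,q,o,r_1,r_1',r_2,r_2'$, together with a binary feature $t$ for each tile. Let $\mathsf{mark}$ be the learning update consisting of all these features except $p$ and $q$. Put $\nu=\hat Nj$ and, for $h=1,2$,
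$$F_h\theta=o\wedge\hat N\big(\nu\wedge r_h'\wedge\hat N(\nu\wedge r_h\wedge\hat N(\nu\wedge\theta))\big).$$
Let $\Psi$ be the conjunction of the following formulas, for $h=1,2$:
$$\hat Np\wedge N\bigwedge_{t\ne t'}\neg(t\wedge t'),\tag{5}$$
$$\bigvee_{(t,t')\in R_h}\big(N(p\to t)\wedge N(F_hp\to t')\big),\tag{6}$$
$$N(F_1F_2p\leftrightarrow F_2F_1p),\tag{7}$$
$$\Diamond_{\{p\}}N(q\leftrightarrow F_hp)\ \wedge\ \Diamond_{\{q\}}N(p\leftrightarrow q).\tag{8}$$
It suffices to show that $j\wedge[\mathsf{mark}]K\Psi$ is satisfiable in a model with a constant network iff the system tiles a torus.

Suppose the formula holds at $(w,a)$. Let $B=N_w(a)$, and let $\Omega$ be the $\sim_a^{\mathsf{mark}}$-class of $w$. The formula $\nu$ defines $B$. The graph on $B$ and the extensions in $B$ of the features in $\mathsf{mark}$ are constant over $\Omega$. Hence there are maps $f_h:\mathcal P(B)\to\mathcal P(B)$ such that, at each world of $\Omega$, if $\theta$ defines $Y$ within $B$, then $F_h\theta$ defines $f_h(Y)$ within $B$.

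Let $\mathcal Y$ be the family of sets defined by $p$ within $B$ at worlds of $\Omega$. From a world where $p$ defines $Y$, the first conjunct of (8) leads to one where $q$ defines $f_h(Y)$. From there, the second conjunct leads to one where $p$ defines $f_h(Y)$. So $\mathcal Y$ is closed under $f_1$ and $f_2$. By (7), these maps commute on $\mathcal Y$. By (5) and (6), each $Y\in\mathcal Y$ is non-empty, all its members carry the same unique tile $\tau(Y)$, and $(\tau(Y),\tau(f_hY))\in R_h$.

As $\mathcal Y$ is finite, some $m\ge1$ satisfies $f_h^{2m}=f_h^m$ on $\mathcal Y$ for both $h$. For any $Y\in\mathcal Y$, the map
$$(x,y)\mapsto\tau(f_1^{m+x}f_2^{m+y}Y)$$
on $\mathbb N^2$ has period $m$ in each coordinate and respects $R_1,R_2$. It therefore tiles a torus.

Conversely, let $\tau$ tile $Z=(\mathbb Z/m)^2$. Make each $z\in Z$ an agent with features $o$ and $\tau(z)$. For each $z$ and $h$, connect $z$ to $z+e_h$ through two new agents, the first with feature $r_h$ and the second with feature $r_h'$. Add an agent $a=g(j)$ adjacent to all others. The worlds are the pairs $(z,z')\in Z^2$, where $p$ holds only of $z$ and $q$ only of $z'$. All features not mentioned are false, and all epistemic relations are universal. The update $\mathsf{mark}$ cuts no links, and $f_h(\{z\})=\{z+e_h\}$. Thus (5)–(7) hold at $a$ in every world. At $(z,z')$, the worlds $(z,z+e_h)$ and $(z',z')$ witness (8). ∎

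## 4 Final Remarks

We have shown that fixing the number of agents in [13] hides a real obstruction to completeness. For the classes of Theorem 2, a bound on the number of agents can be weakened to a bound on the degree, and no further. That theorem also shows that the code names of [13] cannot be added to KDL over all finite networks without making recursive axiomatization impossible.

Our classification does not cover cloneable classes of unbounded degree when names are rigid and the network may be uncertain. The class of all finite graphs is one such class. We have also kept the assumption of [13] that each model has finitely many agents. The proofs of Prop. 4 and Theorem 4 use this assumption, and we make no claim about infinite networks.
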